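# Sharp Generalization Bounds for Multi-view Learning with Dependent Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Gong, Dong, Yu and Zhang stated information-theoretic generalization bounds of order $1/\sqrt{nm}$ for learning from $n$ samples with $m$ views each. Their argument treats the views as independent, and we show that the bounds fail as stated. We replace them with a bound valid for every joint law of the views. A learner that retains $B\ge1$ nats about the sample has expected generalization error at most $\sqrt{B/(2nm)}+3\sqrt{\mathrm{TC}_B/(nm)}$, where $\mathrm{TC}_B$ is a truncated total correlation. No entropy of the view-unique components appears. We give high-probability and fast-rate versions, and determine the worst-case expected error up to universal constants for all $n$, $m$, $B\ge1$ and all total correlation budgets. For every law with a density, the worst-case error is asymptotic to $\sqrt{B/(2nm)}$ when $1\ll B\ll n$, exactly as for independent views. For every law on a finite alphabet, a sum of canonical-correlation eigenvalues determines it up to constant factors and an additive $O(B/n)$.

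## 1 Introduction

A multi-view sample records one object several times, through different sensors, languages or modalities. A training set then contains $nm$ observations but only $n$ independent objects. Which number governs generalization depends on what the views share.

Wen et al. [1] study this question for representations with a common component $C$ and unique components $U^{(1)},\dots,U^{(m)}$. Their first main theorem asserts that
$$\overline{\mathrm{gen}}_{rec}\lesssim\sqrt{\frac{H(C)+\sum_jH(U^{(j)})+\mathcal K}{nm}},$$
where $\mathcal K$ collects confidence and sensitivity terms. Their versions for learned encoders add the Rényi entropy of the encoder to the numerator. The notable feature is that this complexity is divided by $nm$, whereas standard bounds divide it by $n$. That cannot always hold, since copying one view $m$ times gives the learner nothing. This paper determines the correction that dependence requires. Table 1 compares the result with earlier bounds. The contributions are as follows.

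- We prove reconstruction and classification bounds with no assumption on the dependence between views. In the generative model of [1], they remove the per-view information terms and the sensitivity constant. We also prove a fast-rate version.
- We give counterexamples to the bounds of [1], and lower bounds that match our in-expectation bound in every parameter regime with $B\ge1$.
- We analyze each fixed distribution, with an exact asymptotic constant for laws with a density and a two-sided spectral formula for finite alphabets.

**Table 1.** Orders of the bounds for a hypothesis of complexity $B\ge1$, without confidence terms.

| Reference | Assumption on the views | Bound |
|---|---|---|
| [2] | none | $\sqrt{B/n}$ |
| [6] | dependency graph with chromatic number $\chi$ | $\sqrt{\chi B/(nm)}$ |
| [10] | none, but the risk is conditioned on training prefixes | $\sqrt{B/(nm)}$ |
| Theorem 4.2 | none | $\sqrt{(B+\mathrm{TC}_B)/(nm)}$ |
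| Theorem 4.7 | the model of [1] | $\sqrt{B/(nm)}+\sqrt{\min\{B,\lvert\mathcal Y\rvert\}/n}$, optimal |

## 2 Related work

**Multi-view Learning with Information Theory.** The analysis in [1] extends the single-view information bottleneck bounds of Kawaguchi et al. [3]. Sefidgaran, Krasnowski and Zaidi [4] later proved bounds of order $\sqrt{\mathrm{MDL}/n}$ in terms of the description length of the latent variables. Their decoder fuses all views. Here, as in [1], the loss is an average over views, which is what makes a gain in $m$ possible.

**Information-Theoretic Generalization Analysis.** The mutual information bound of Xu and Raginsky [2] treats each multi-view sample as one observation. Rates that combine $1/n$ and $1/(nm)$ are known in models with conditionally independent repeated measurements [5]. Other bounds for dependent data use dependency graphs [6], mixing [7] or Markov structure [8]. We assume none of these.

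The closest argument to ours splits the error into a martingale and a predictable remainder, as Kuznetsov and Mohri [9] do for time series. Lotfi et al. [10] use the martingale part to count every token as a data point, but their risk is conditioned on the training contexts. Our main step is an optimal bound on the remainder, which gives the true population risk. It adapts the truncation and second-moment argument of soft covering [11, 12], using a divergence studied by Nishiyama and Sason [13]. The spectral result uses Lindeberg replacement for free energies [14]. Related rate–distortion descriptions of Gaussian processes are due to Liu [15].

## 3 Preliminaries

Logarithms are natural and all spaces are standard Borel. We write $H$, $H_\alpha$, $I$ and $KL$ for Shannon entropy, Rényi entropy, mutual information and relative entropy. The symbols $\lesssim$ and $\asymp$ hide universal constants.

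**Multi-view Learning.** A sample $X=(X^{(1)},\dots,X^{(m)})$ has an arbitrary law $P$ with marginals $P_j$, and may carry a label $Y\in\mathcal Y$. The encoder $\phi$ maps view $j$ to $(C,U^{(j)})=\phi^{(j)}(X^{(j)})$, and a decoder $\psi$ is applied to the result. In the appendix of [1], each view is a function of $Y$ and its own independent nuisance vector, so the views are independent given $Y$. We call this the *label model*, and assume it only where stated.

The total correlation is $\mathrm{TC}(X)=\sum_{j\ge2}I(X^{(<j)};X^{(j)})$. We use a version that discounts likelihood ratios above a level $a$.

**Definition 3.1.** For probability measures $\mu,\nu$ with densities $p,q$ and for $a>0$, let
$$D_a(\mu\|\nu)=\int\frac{a(p-q)^2}{p+aq},\qquad I_a(A;A')=D_a(P_{AA'}\|P_A\otimes P_{A'}).$$
The *truncated total correlation* is $\mathrm{TC}_a(X)=\sum_{j=2}^mI_a(X^{(<j)};X^{(j)})$. Any fixed ordering of the views may be used.

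**Lemma 3.2.** The function $\mathrm{TC}_a$ is nondecreasing in $a$, and $\mathrm{TC}_a/a$ is nonincreasing. Moreover:

1. $\mathrm{TC}_a\le(1+a)(m-1)$.
2. $\mathrm{TC}_a\le a\,\mathrm{TC}/\log(1+a)$.
3. If the views are independent given a variable $\Theta$, then $\mathrm{TC}_a\le\sum_{j\ge2}I_a(\Theta;X^{(j)})$. If $\Theta$ takes $k$ values, this is at most $(m-1)(k-1)$.
4. If $P$ has a Lebesgue density, then $\mathrm{TC}_a/a\to0$ as $a\to\infty$.

**Generalization Error.** A hypothesis $w=(\phi,\psi)$ has per-view reconstruction losses $f_{w,j}(x)=\ell(\psi\circ\phi^{(j)}(x),x)$. For a stochastic encoder, the loss is averaged over its noise. Given $n$ i.i.d. samples $S$, put
$$L(w)=\frac1m\sum_j\mathbb Ef_{w,j}(X^{(j)}),\qquad \widehat L(w)=\frac1{nm}\sum_{i,j}f_{w,j}(X_i^{(j)}).$$
A possibly randomized learner outputs $W$, and $\overline{\mathrm{gen}}_{rec}=L(W)-\widehat L(W)$. The classification error $\overline{\mathrm{gen}}_{cls}$ is defined in the same way from $\hat\ell(\psi\circ\phi^{(j)}(x),y)$. Our upper bounds allow arbitrary per-view losses, so they apply to classification when view $j$ is taken to be $(X^{(j)},Y)$.

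The worst-case expected error under an information budget is
$$G(P,n,B)=\sup\big\{\mathbb E[L(W)-\widehat L(W)]:I(W;S)\le B\big\},$$
where the supremum is over learners and families of $[0,1]$-valued per-view losses. Our lower bounds use binary losses. These are all reconstruction losses: take the 0–1 loss and the identity decoder, and let the encoder either keep or alter its input.

**Presumption.** Losses are scaled to $[0,1]$. As in [1], the high-probability statements assume a finite hypothesis space. For $\delta\in(0,1)$, write
$$u=\log\frac5\delta,\qquad K_W=\min_{0<\lambda\le1}\Big\{H_{1-\lambda}(W)+\frac u\lambda\Big\},$$
and define $K_\phi$ likewise for the learned encoder. A fixed hypothesis has $K_W=u$. With a fixed decoder, $K_W=K_\phi$ is the complexity term of [1], up to the confidence constants.

## 4 Information-theoretic Bounds for Multi-view Learning

We treat reconstruction and classification first, and then turn to optimality and fast rates. All proofs are in the appendices.

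### 4.1 Generalization Bounds for Multi-view Reconstruction

**Proposition 4.1.** The reconstruction bounds [1, Theorems 4.1 and 4.4], the classification bounds [1, Theorems 4.7 and 4.11] and the fast-rate bound [1, Theorem 4.16] are false as stated, even in the label model.

The following theorem is our main result.

**Theorem 4.2.** For every law $P$ and every learner, with probability at least $1-\delta$,
$$\overline{\mathrm{gen}}_{rec}\le\sqrt{\frac{K_W}{2nm}}+4\sqrt{\frac{\mathrm{TC}_{K_W}}{nm}}+2\sqrt{\frac{u\,\mathrm{TC}_1}{nm}}+\frac{4u}n.\tag{1}$$
Moreover, for all $B\ge0$ and $a\ge1$,
$$G(P,n,B)\le\sqrt{\frac B{2nm}}+\sqrt{\frac{\mathrm{TC}_a}{nm}}+\min\bigg\{2\sqrt{\frac{B\,\mathrm{TC}_a}{anm}},\ \frac{\mathrm{TC}_a}{am}\bigg\}.\tag{2}$$
In particular, $G(P,n,B)\le\sqrt{B/(2nm)}+3\sqrt{\mathrm{TC}_B/(nm)}$ for $B\ge1$.

**Remark 4.3.** To compare with [1, Theorem 4.1], take a fixed hypothesis and discrete views that $(C,U^{(j)})$ encodes deterministically and without loss. Then $\mathrm{TC}(X)=(m-1)H(C)+\mathrm{TC}(U^{(1)},\dots,U^{(m)}\mid C)$. Lemma 3.2 and (1) give
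$$\overline{\mathrm{gen}}_{rec}\lesssim\sqrt{\frac{u\,[1+(m-1)H(C)+\mathrm{TC}(U^{(1)},\dots,U^{(m)}\mid C)]}{nm}}+\frac un.$$
The sum $\sum_jH(U^{(j)})$ is replaced by a conditional total correlation, which is never larger and vanishes for disentangled representations. The common entropy is not divided by $m$, in agreement with the counterexample.

**Remark 4.4.** For $B\ge1$, Lemma 3.2(1) shows that (2) recovers the order $\sqrt{B/n}$ of [2]. Applied separately to $\chi$ blocks of independent views, it gives the order $\sqrt{\chi B/(nm)}$ of [6].

It can be much smaller than both. Let $X^{(j)}=\Theta+N_j$, with all variables independent standard Gaussians. The dependency graph is complete. The average loss of a single hypothesis can have variance of order one for every $m$, so a bound based on a uniform variance proxy is at least of order $\sqrt{B/n}$. However, the $\chi^2$-information between $\Theta$ and $X^{(j)}$ equals $1$, so $\mathrm{TC}_a\le m$. Letting $a\to\infty$ in (2) gives $\sqrt{B/(2nm)}+1/\sqrt n$.

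### 4.2 Generalization Bounds for Multi-view Classification Tasks

For classification, dependence can also be measured after encoding. For a deterministic encoder $\phi$, let $Z_\phi$ be the multi-view variable with views $(\phi^{(j)}(X^{(j)}),Y)$, evaluated on a fresh sample.

**Theorem 4.5.** (a) For every law and every learner of deterministic encoders, with probability at least $1-\delta$,
$$\overline{\mathrm{gen}}_{cls}\le\sqrt{\frac{K_W}{2nm}}+4\sqrt{\frac{\mathrm{TC}_{K_W}(Z_\phi)}{nm}}+2\sqrt{\frac{K_\phi\,\mathrm{TC}_1(Z_\phi)}{nm}}+\frac{4K_\phi}n.$$
(b) In the label model, for every learner, with probability at least $1-\delta$,
$$\overline{\mathrm{gen}}_{cls}\le\sqrt{\frac{K_W}{2nm}}+4\sqrt{\frac{\min\{K_W+1,|\mathcal Y|-1\}}n}+\sqrt{\frac{8u}n}+\frac{4u}n.$$
The bound in (b) also holds for $\overline{\mathrm{gen}}_{rec}$.

**Remark 4.6.** In [1, Theorem 4.11], the encoder entropy is multiplied by $|\mathcal Y|$. It is accompanied by $\sum_jI(X^{(j)};C,U^{(j)}\mid Y)$ and by a sensitivity term that grows with the dimension. Part (b) removes that factor and both terms, and allows a learned decoder. The next theorem shows that its second term cannot be improved in order.

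### 4.3 Matching Lower Bounds

Call $\tau:[1,\infty)\to[0,\infty)$ a *budget* if $\tau$ is nondecreasing, $\tau(a)/a$ is nonincreasing and $\tau(1)\le2$. By Lemma 3.2, $a\mapsto\mathrm{TC}_a/m$ is a budget for every law.

**Theorem 4.7.** Let $n,m,B\ge1$ and let $\tau$ be a budget. Let $b$ be the largest $a\in[1,B]$ with $a^2\le n\tau(a)$, or $b=1$ if there is none. Put
$$\mathcal R=\min\Big\{1,\ \sqrt{B/(nm)}+\sqrt{\tau(b)/n}\Big\}.$$

(a) The supremum of $G(P,n,B)$ over laws with $\mathrm{TC}_a\le m\tau(a)$ for all $a\ge1$ lies in $[\mathcal R/16,\,3\mathcal R]$.

(b) The same holds for the supremum over laws with $\mathrm{TC}\le mt$, with $\tau(a)=\min\{2a,\ ta/\log(1+a)\}$.

(c) Over the label model with $|\mathcal Y|\ge2$ labels,
$$\sup_PG(P,n,B)\asymp\min\Big\{1,\ \sqrt{B/(nm)}+\sqrt{\min\{B,|\mathcal Y|\}/n}\Big\}.$$

**Remark 4.8.** Up to a constant, (2) is therefore the best bound obtainable from the entire function $a\mapsto\mathrm{TC}_a$. The lower bounds use at most $e^B$ hypotheses, so they also hold under a Rényi entropy budget. When $B\le2n$ and $B\log(1+B)\le nt$, part (b) gives the rate $\sqrt{B/(nm_{\rm eff})}$ with
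$$m_{\rm eff}=\max\Big\{1,\ \frac m{1+mt/\log(1+B)}\Big\}.$$

### 4.4 Distribution-dependent Generalization Bounds

A worst-case result can be loose for a particular law. The next two theorems concern each fixed $P$.

**Theorem 4.9.** Let $P$ have a density on $\mathbb R^{m\times d}$. If $B\to\infty$ and $B/n\to0$, then
$$G(P,n,B)=(1+o(1))\sqrt{\frac B{2nm}}.$$

For finite alphabets, let $\Omega=\{(j,x):P_j(x)>0\}$, and let $\Sigma$ be the covariance matrix of $(\mathbf 1\{X^{(j)}=x\}/m)_{(j,x)\in\Omega}$. For an integer $B\ge1$, define
$$\Lambda_B=\inf_\nu\sum_{k=1}^B\lambda_k\big(\mathrm{diag}(\nu)^{-1/2}\,\Sigma\,\mathrm{diag}(\nu)^{-1/2}\big).$$
Here $\nu$ ranges over positive probability vectors on $\Omega$. The eigenvalues $\lambda_k$ are in decreasing order and are padded with zeros.

**Theorem 4.10.** There is a universal constant $c_0$ such that, for every law on finite alphabets and all integers $n,B\ge1$,
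$$\frac18\sqrt{\frac{\Lambda_B}n}-\frac{c_0B}n\le G(P,n,B)\le\sqrt{\frac{2\Lambda_B}n}+\frac{c_0B}n.$$

**Remark 4.11.** The choice $\nu_{j,x}=P_j(x)/m$ bounds $\Lambda_B$ by the sum of the top $B$ eigenvalues of the generalized canonical correlation operator $h\mapsto\frac1m\sum_j\mathbb E[h\mid X^{(j)}]$ on centered functions. The eigenspace for eigenvalue $1$ consists of the centered functions of the Gács–Körner common variable. For pairwise independent views, every eigenvalue is at most $1/m$.

**Remark 4.12.** The remainder in the upper bound cannot be deleted, and pairwise dependence cannot replace $\mathrm{TC}_a$ in Theorem 4.2. Let $A_1,\dots,A_r$ be independent and uniform on $\mathbb F_2^{nr+1}$. Their $m=2^r-1$ nonempty sums are pairwise independent views. A learner can output a nonzero $w$ orthogonal to all training views. With loss $\langle w,x\rangle\in\{0,1\}$, its error is $1/2$ at $B=nr+1$, although $\Lambda_B/n\le(r+1)/m$.

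### 4.5 Fast-rate Generalization Bound

**Theorem 4.13.** For every law, every learner and every $\varepsilon\in(0,1)$, with probability at least $1-\delta$,
$$(1-\varepsilon)^2L(W)\le\widehat L(W)+\frac{K_W}{2\varepsilon nm}+\frac{25}\varepsilon\Big(\frac{\mathrm{TC}_n}{nm}+\frac un\Big).$$

**Remark 4.14.** For an interpolating learner in the label model, this gives $L(W)\lesssim K_W/(nm)+(|\mathcal Y|+u)/n$. The hypothesis complexity thus has the rate $1/(nm)$ sought in [1].

## 5 Conclusion

Hypothesis complexity can be divided by the total number of observed views, at an additive cost measured by the truncated total correlation. In expectation, that cost is optimal up to constants. We do not claim optimal dependence on $\delta$, and we have not treated the leave-one-out and supersample bounds of [1]. A formula for each individual law remains open in the range where the remainder of Theorem 4.10 dominates.

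## Appendix A. Notations

For a function $F$ of one multi-view sample, $PF$ is its mean and $\widehat PF$ is its average over $S$. A tuple $f=(f_1,\dots,f_m)$ of $[0,1]$-valued losses has risks $L(f)$ and $\widehat L(f)$, and error $\mathrm{gen}(f)=L(f)-\widehat L(f)$.

The kernel $\kappa_j(v,\cdot)$ is the law of $X^{(j)}$ given $X^{(<j)}=v$, with $\kappa_1=P_1$. We write $\kappa_jf_j=\int f_j(x)\,\kappa_j(X^{(<j)},dx)$ and $I_{a,j}=I_a(X^{(<j)};X^{(j)})$, with $I_{a,1}=0$.

## Appendix B. Additional Lemmas

The first lemma is a form of the typical-set argument in [1, 3].

**Lemma B.1.** There is a deterministic set $\mathcal W_0$ with $\mathbb P(W\notin\mathcal W_0)\le\delta/5$ and $|\mathcal W_0|\le(\delta/5)e^{K_W}$.

*Proof.* Let $p$ be the law of $W$, let $\lambda$ attain $K=K_W$, and put $\mathcal W_0=\{w:p(w)\ge e^{-K}\}$. Summing over the support gives $\sum_wp(w)^{1-\lambda}=(\delta/5)e^{\lambda K}$. This sum is at least $e^{\lambda K}\,\mathbb P(W\notin\mathcal W_0)$, and also at least $|\mathcal W_0|e^{-(1-\lambda)K}$. ∎

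**Lemma B.2** (cf. [2]). Suppose that $\mathbb Ee^{sZ(w,S)}\le e^{vs^2}$ for all $w$ and $s\ge0$. Then $\mathbb P(Z(w,S)>2\sqrt{vK})\le e^{-K}$ for every $w$ and $K>0$, and $\mathbb EZ(W,S)\le2\sqrt{vI(W;S)}$.

*Proof.* The first claim is the Chernoff bound. The Donsker–Varadhan inequality gives $s\,\mathbb EZ(W,S)\le I(W;S)+vs^2$. Optimizing over $s$ gives the second. ∎

**Lemma B.3** (Bousquet [16]). Let $Z=\max_F\widehat PF$ over finitely many functions with $PF=0$, $|F|\le c$ and $PF^2\le\sigma^2$. For $x>0$, with probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\sqrt{\frac{2x(\sigma^2+2c\,\mathbb EZ)}n}+\frac{cx}{3n}\le2\,\mathbb EZ+\sqrt{\frac{2x\sigma^2}n}+\frac{4cx}{3n}.$$

**Proof of Lemma 3.2.** Both monotonicity claims hold for the integrand. Item 1 follows from
$$\frac{a(p-q)^2}{p+aq}\le\frac{a(p^2+q^2)}{p+aq}\le ap+q.$$

For item 2, [13, Proposition 1(3)] states that, for $0<s<1$,
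$$KL(\mu\|\nu)\ge(1-s)\log\Big(\frac1{1-s}\Big)\int\frac{(p-q)^2}{sq+(1-s)p}.$$
At $s=a/(1+a)$ this reads $KL\ge D_a\log(1+a)/a$. Now sum over $j$.

For item 3, $D_a$ is the $f$-divergence of the convex function $x\mapsto a(x-1)^2/(x+a)$. Data processing along $X^{(<j)}-\Theta-X^{(j)}$ gives $I_{a,j}\le I_a(\Theta;X^{(j)})$. Also $D_a\le\chi^2$, and the $\chi^2$-information satisfies
$$\sum_\theta\frac{\mathbb E[\mathbb P(\Theta=\theta\mid X^{(j)})^2]}{\mathbb P(\Theta=\theta)}-1\le k-1.$$

For item 4, $q$ is the product of two marginal densities of $p$, so $p=0$ almost everywhere on $\{q=0\}$. Hence $(p-q)^2/(p+aq)\to0$ almost everywhere, with the convention $0/0=0$. For $a\ge1$ it is dominated by $p+q$. ∎

## Appendix C. Proof Sketch

**Step 1.** Reveal the views one at a time. The unpredictable parts of the losses form a martingale with $nm$ increments.

**Step 2.** Split each difference $\kappa_j-P_j$ into a square-integrable density and a nonnegative measure. Both are controlled by $\mathrm{TC}_a$.

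**Step 3.** Bound the first part for all losses at once. For the second part, use the sub-Gaussian lower tail of nonnegative variables.

**Step 4.** Choose the level $a$ to balance the two contributions.

## Appendix D. Proof of Theorems 4.2 and 4.5

### D.1 Decomposing the Generalization Error

Fix $a\ge1$. Write the Lebesgue decomposition
$$\kappa_j(v,dx)=h_j(v,x)P_j(dx)+\kappa_j^\perp(v,dx),$$
with $h_j$ jointly measurable. Define
$$g_j=\frac{(1+a)(h_j-1)}{h_j+a},\qquad r_j(v,dx)=\frac{(h_j-1)^2}{h_j+a}P_j(dx)+\kappa_j^\perp(v,dx).$$
Then $r_j\ge0$ and $\kappa_j-P_j=g_jP_j+r_j$. Let $t_j(v)=\int(1-h_j)_+\,dP_j$, the total variation distance between $\kappa_j(v,\cdot)$ and $P_j$. Let $|r_j|(v)$ be the mass of $r_j(v,\cdot)$.

**Lemma D.1.** With expectations taken over $v=X^{(<j)}$,
$$\mathbb E|r_j|=\frac{I_{a,j}}a,\qquad\mathbb E\int g_j^2\,dP_j\le4I_{a,j},\qquad\mathbb Et_j^2\le\frac{I_{1,j}}2.$$
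Moreover, $|r_j|\le2$, and $-2t_j\le\int f_jg_j\,dP_j\le t_j$ for every $[0,1]$-valued $f_j$.

*Proof.* The first identity is the definition of $I_{a,j}$. The second estimate follows from
$$g_j^2\le\Big(1+\frac1a\Big)^2\,\frac{a(h_j-1)^2}{h_j+a}.$$
The third is the Cauchy–Schwarz inequality $(\int|p-q|)^2\le2\int(p-q)^2/(p+q)$, averaged over $v$.

Finally, $-2(1-h_j)_+\le g_j\le(h_j-1)_+$ and $\int(h_j-1)_+\,dP_j\le t_j$. This bounds $\int f_jg_j\,dP_j$. Since $\kappa_j-P_j$ has total mass zero, it also gives $|r_j|=-\int g_j\,dP_j\le2$. ∎

Define three functions of one sample:
$$M_f=\frac1m\sum_j\big(\kappa_jf_j-f_j(X^{(j)})\big),\qquad A_f=\frac1m\sum_j\int f_jg_j\,dP_j,\qquad R_f=\frac1m\sum_j\int f_j\,dr_j.$$
We have $\frac1m\sum_j\kappa_jf_j=L(f)+A_f+R_f$. Taking means shows that $P(A_f+R_f)=0$. Hence
$$\mathrm{gen}(f)=\underbrace{\widehat PM_f}_{\mathrm I(f)}+\underbrace{(P-\widehat P)A_f}_{\mathrm{II}(f)}+\underbrace{(P-\widehat P)R_f}_{\mathrm{III}(f)}.\tag{3}$$

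### D.2 Bounding Each Term

**Term I.** Order the pairs $(i,j)$ lexicographically. Then $nm\,\mathrm I(f)$ is a sum of $nm$ martingale differences, each lying in a predictable interval of length one. Hoeffding's lemma gives
$$\mathbb Ee^{s\,\mathrm I(f)}\le e^{s^2/(8nm)}.\tag{4}$$

**Term II.** Put $\Delta_j(x)=(P-\widehat P)g_j(\cdot,x)$, so that $\mathrm{II}(f)=\frac1m\sum_j\int f_j\Delta_j\,dP_j$. The samples are independent, so Lemma D.1 gives
$$\mathbb E\,\frac1m\sum_j\int\Delta_j^2\,dP_j\le\frac{4\,\mathrm{TC}_a}{nm}.\tag{5}$$
For all $f$ simultaneously, $\mathrm{II}(f)\le\Delta:=\frac1m\sum_j\int(\Delta_j)_+\,dP_j$. Each $\Delta_j(x)$ is centered, so $\mathbb E(\Delta_j)_+=\frac12\mathbb E|\Delta_j|$. By (5) and Cauchy–Schwarz,
$$\mathbb E\Delta\le\sqrt{\mathrm{TC}_a/(nm)}.\tag{6}$$

Lemma D.1 also gives $A_f\in[-2,1]$ and $PA_f^2\le\frac4m\sum_j\mathbb Et_j^2\le2\,\mathrm{TC}_1/m$. Apply Lemma B.3 to the functions $PA_f-A_f$ with $c=3$. For any fixed finite family of losses, with probability at least $1-e^{-x}$,
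$$\max_f\mathrm{II}(f)\le2\sqrt{\frac{\mathrm{TC}_a}{nm}}+2\sqrt{\frac{x\,\mathrm{TC}_1}{nm}}+\frac{4x}n.\tag{7}$$

**Term III.** By Lemma D.1, $0\le R_f\le2$ and
$$\mathrm{III}(f)\le PR_f\le\frac{\mathrm{TC}_a}{am}.\tag{8}$$
For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Together with $PR_f^2\le2PR_f$, this gives, for $s\ge0$,
$$\mathbb Ee^{s\,\mathrm{III}(f)}\le\exp\Big(\frac{s^2PR_f^2}{2n}\Big)\le\exp\Big(\frac{s^2\,\mathrm{TC}_a}{anm}\Big).\tag{9}$$

### D.3 Completing the Proof of Theorem 4.2

Take expectations in (3) at $f=f_W$. Bound I by (4) and Lemma B.2, and II by (6). Bound III either by (8), or by (9) and Lemma B.2. This proves (2).

For (1), take $a=K_W\ge\log5>1$. By (4), (9) and a union bound over the set $\mathcal W_0$ of Lemma B.1, each of the statements
$$\max_{w\in\mathcal W_0}\mathrm I(f_w)\le\sqrt{\frac{K_W}{2nm}},\qquad\max_{w\in\mathcal W_0}\mathrm{III}(f_w)\le2\sqrt{\frac{\mathrm{TC}_{K_W}}{nm}}$$
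fails with probability at most $\delta/5$. The same is true of the event $W\in\mathcal W_0$, and of (7) with $x=u$. Adding the three terms proves (1). ∎

### D.4 Completing the Proof of Theorem 4.5

For each fixed $w=(\phi,\psi)$, apply (3) to the views of $Z_\phi$, with $a=K_W$. Control I and III by the same union bounds over $\mathcal W_0$. The threshold for III now uses $\mathrm{TC}_a(Z_\phi)$ for the encoder of $w$.

Lemma B.1 also gives a set $\Phi_0$ of at most $(\delta/5)e^{K_\phi}$ encoders that contains the learned encoder with probability at least $1-\delta/5$. For each $\phi\in\Phi_0$, apply (7) to all decoders with $x=K_\phi$, and take a union bound over $\Phi_0$. There are five failure events in total, each of probability at most $\delta/5$. This proves (a).

For (b), the views $(X^{(j)},Y)$ are independent given $Y$. Apply (1) to them, using $\mathrm{TC}_a\le m\min\{1+a,|\mathcal Y|-1\}$ from Lemma 3.2. ∎

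## Appendix E. Proof of Proposition 4.1 and Theorem 4.7

### E.1 Proof of Proposition 4.1

Fix an odd $n\ge201$ and $\delta<1/2$. Let $Y$ be uniform on $\{1,\dots,2n\}$, and let $X^{(j)}=Y$ for every $j$. For $\sigma\in\{\pm1\}^{2n}$, encode $x$ by $C=\sigma_xx$, with constant unique components. The decoder returns $C$, and the loss is the 0–1 loss. For both tasks, the loss equals $\mathbf 1\{\sigma_Y=-1\}$.

Nothing depends on the nuisance variables, so the sensitivity $c_\phi$ of [1] is zero. Also $H(C)=\log(2n)$, and all entropies conditioned on $Y$ vanish.

First fix $\sigma$ with $n$ negative entries. The error is distributed as $\frac12-\frac1n\mathrm{Bin}(n,\frac12)$, which is at least $1/(2n)$ with probability $1/2$. The right sides of [1, Theorems 4.1 and 4.7] tend to zero as $m\to\infty$.

Next let the learner set $\sigma_y=1$ exactly for the observed labels. Then $\widehat L=0$ and $L\ge1/2$ always, while $H_{1-\lambda}(\phi)\le2n\log2$. As $m\to\infty$, the right side of [1, Theorem 4.4] tends to $\sqrt{8\log(2n)/n}<1/2$. The right sides of [1, Theorems 4.11 and 4.16] tend to zero. ∎

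### E.2 A Family of Hard Distributions

Fix an integer $k\ge1$ and $p,\eta\in[0,1]$. Each view takes values in $\mathcal A=\{1,\dots,k\}\times\{\pm1\}$. A latent variable $\Theta$ is uniform on $\mathcal A$ with probability $p$, and equals a blank symbol otherwise. Given $\Theta$, the views are i.i.d.:

- If $\Theta$ is blank, each view is uniform on $\mathcal A$.
- Otherwise, each view copies $\Theta$ with probability $\eta$ and is drawn uniformly with probability $1-\eta$.

For $\sigma\in\{\pm1\}^k$, use the loss $f_\sigma(c,s)=(1-\sigma_cs)/2$ in every view. The learner maximizes $\mathrm{gen}(f_\sigma)$, so $I(W;S)\le k\log2\le k$.

**Lemma E.1.** For this law and learner,
$$\frac{\mathrm{TC}_a}m\le p\min\{1+a,\eta^2(2k-1)\},\qquad\frac{\mathrm{TC}}m\le p\log\big(1+\eta^2(2k-1)\big),$$
$$\mathbb E\,\mathrm{gen}(f_W)\ge\frac\eta4\min\Big\{p,\sqrt{pk/n}\Big\}.$$
If $p=0$, then also $\mathbb E\,\mathrm{gen}(f_W)\ge\frac14\min\{1,\sqrt{k/(nm)}\}$.

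*Proof.* Every view is marginally uniform. Given a nonblank $\Theta$, its $\chi^2$-divergence from the uniform law is $\eta^2(2k-1)$. The first two claims follow from data processing, $D_a\le\min\{1+a,\chi^2\}$ and $KL\le\log(1+\chi^2)$.

Let $N_c=\#\{i:\Theta_i=(c,1)\}-\#\{i:\Theta_i=(c,-1)\}$. Then
$$\mathbb E[\mathrm{gen}(f_\sigma)\mid\Theta_1,\dots,\Theta_n]=\frac\eta{2n}\sum_c\sigma_cN_c.$$
By Jensen's inequality, $\mathbb E\max_\sigma\mathrm{gen}(f_\sigma)\ge\frac{\eta k}{2n}\mathbb E|N_1|$. With $y=np/k$, we have $\mathbb EN_1^2=y$ and $\mathbb EN_1^4\le y+3y^2$. Hölder's inequality gives
$$\mathbb E|N_1|\ge\frac{(\mathbb EN_1^2)^{3/2}}{(\mathbb EN_1^4)^{1/2}}\ge\frac y{\sqrt{1+3y}}\ge\frac12\min\{y,\sqrt y\}.$$
This proves the third claim. If $p=0$, the $nm$ views are i.i.d. uniform. The same computation applied to their signed counts, with $y=nm/k$, proves the last claim. ∎

### E.3 Completing the Proof of Theorem 4.7

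**Upper bounds.** Apply (2) with $a=b$. If $b=B$, the first entry of the minimum is at most $2\sqrt{\tau(b)/n}$. If $b<B$, the definition of $b$ and the continuity of budgets give $b^2\ge n\tau(b)$. The second entry is then at most $\tau(b)/b\le\sqrt{\tau(b)/n}$. Together with $G\le1$, this proves the upper bound in (a). Lemma 3.2(1)–(2) gives the one in (b). For (c), take $a=B$ and use $\mathrm{TC}_B\le m\min\{2B,|\mathcal Y|\}$.

**Lower bounds.** Taking $p=0$ and $k=\lfloor B\rfloor$ in Lemma E.1 gives independent views with error at least $\frac18\min\{1,\sqrt{B/(nm)}\}$. For (a) and (b), it remains to find an admissible law with error at least $\frac18\sqrt{\tau(b)/n}$.

*Case 1: $b^2\le n\tau(b)$.* Take $k=\lfloor b\rfloor$, $\eta=1$ and $p=\tau(b)/(2b)\le1$. For $a\ge1$,
$$\mathrm{TC}_a/m\le2p\min\{a,b\}=\tau(b)\min\{a/b,1\}\le\tau(a).$$
For the budget in (b), also
$$\mathrm{TC}/m\le p\log(2b)\le\frac{t\log(2b)}{2\log(1+b)}\le t.$$
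Both $p$ and $\sqrt{pk/n}$ are at least $\frac12\sqrt{\tau(b)/n}$, which gives the required error.

*Case 2: $b=1$ and $n\tau(1)<1$.* Take $k=p=1$ and $\eta^2=\tau(1)/2$. Then $\mathrm{TC}_a/m\le\eta^2\le\tau(a)$. For the budget in (b), also $\mathrm{TC}/m\le\eta^2\le t/(2\log2)\le t$. The error is at least $\eta/(4\sqrt n)\ge\frac18\sqrt{\tau(1)/n}$.

For (c), take $p=\eta=1$, $k=\min\{\lfloor B\rfloor,\lfloor|\mathcal Y|/2\rfloor\}$ and $Y=\Theta$. The error is at least $\frac14\min\{1,\sqrt{k/n}\}$. The independent construction also lies in the label model and supplies the other term. ∎

## Appendix F. Proof of Theorems 4.9 and 4.10

### F.1 Laws with a Density

The upper bound in Theorem 4.9 follows from Theorem 4.2 and Lemma 3.2(4).

For the lower bound, put $N=\lfloor e^B\rfloor$. The marginals have no atoms, so each view space can be split into $k$ cells of equal probability. Assign an independent fair bit as the loss for every triple consisting of one of $N$ hypotheses, a view and a cell.

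Let $k\to\infty$ with $n$ and $N$ fixed. All population risks tend to $1/2$ in probability. With probability tending to one, no two samples share a cell in any view. Given such a sample, the $Nnm$ training losses are independent fair bits. For each assignment, the learner that maximizes the error has $I(W;S)\le B$. Averaging over assignments therefore gives
$$G(P,n,B)\ge\mathbb E\max_{w\le N}Q_w,$$
where the $Q_w$ are independent copies of $\frac12-\frac1{nm}\mathrm{Bin}(nm,\frac12)$.

Fix $\varepsilon\in(0,1)$. When $B\to\infty$ and $B/n\to0$, the moderate deviation principle [17, Theorem 3.7.1] gives
$$\mathbb P\Big(Q_1\ge(1-\varepsilon)\sqrt{B/(2nm)}\Big)=e^{-(1-\varepsilon)^2B(1+o(1))}.$$
The maximum thus exceeds this threshold with probability tending to one. Its negative part has mean at most $\mathbb E|Q_1|\le1/(2\sqrt{nm})$, which is of smaller order. Letting $\varepsilon\to0$ proves Theorem 4.9. ∎

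### F.2 Comparison with a Gaussian Vector

Let $\zeta\in\mathbb R^\Omega$ have coordinates $(P_j(x)-\mathbf 1\{X^{(j)}=x\})/m$, and let $\zeta_i$ be its value at sample $i$. Then $\mathrm{gen}(f)=\frac1n\langle f,\sum_i\zeta_i\rangle$. For a centered random vector $Z$, define
$$V(Z,B)=\sup\big\{\mathbb E\langle F,Z\rangle:F\in\{0,1\}^\Omega,\ I(F;Z)\le B\big\}.$$
Randomized rounding and data processing give $nG(P,n,B)\le V(\sum_i\zeta_i,B)$. Equality holds because every channel from $\sum_i\zeta_i$ to $F$ is a learner. Let $\gamma\sim N(0,\Sigma)$.

**Lemma F.1.** There is a universal constant $c_0$ such that
$$\tfrac12\sqrt n\,V(\gamma,B)-c_0B\le V\Big(\sum_i\zeta_i,B\Big)\le2\sqrt n\,V(\gamma,B)+c_0B.$$

*Proof.* For $\beta>0$ and a law $\pi$ on $\{0,1\}^\Omega$, put $\Psi_{\beta,\pi}(z)=\beta^{-1}\log\mathbb E_{f\sim\pi}e^{\beta\langle f,z\rangle}$. The Gibbs variational principle and the identity $I(F;Z)=\min_\pi\mathbb E\,KL(P_{F|Z}\|\pi)$ give
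$$\mathcal E(Z,\beta):=\sup_\pi\mathbb E\Psi_{\beta,\pi}(Z)=\sup_{B'\ge0}\{V(Z,B')-B'/\beta\}.$$
Consequently, for every $\beta_0>0$,
$$V(Z,B)\le\inf_{0<\beta\le\beta_0}\{\mathcal E(Z,\beta)+B/\beta\}\le V(Z,B)+B/\beta_0.\tag{10}$$
The first inequality is immediate. For the second, $V(Z,\cdot)$ is nondecreasing, and it is concave because mutual information is convex in the channel. Take a supergradient $s\ge0$ at $B$ and choose $1/\beta=s+1/\beta_0$.

We next compare single increments. Fix $z$, $\pi$ and $\beta$, and let $\mu(f)\propto\pi(f)e^{\beta\langle f,z\rangle}$. Put $\tilde f=f-\mathbb E_\mu f$, $\sigma_f^2=\tilde f^\top\Sigma\tilde f$ and $\bar\sigma^2=\mathbb E_\mu\sigma_f^2$. Since $\tilde f\in[-1,1]^\Omega$, we have $|\langle\tilde f,\zeta\rangle|\le2$ and $\sigma_f\le1$. For a centered random vector $h$,
$$\beta\big(\mathbb E\Psi_{\beta,\pi}(z+h)-\Psi_{\beta,\pi}(z)\big)=J(\beta h),\qquad J(h):=\mathbb E\log\mathbb E_\mu e^{\langle\tilde f,h\rangle}.$$

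Let $h\in\{\zeta,\gamma\}$ and $0<s\le1$. Put $y=s\langle\tilde f,h\rangle$ and $T=\mathbb E_\mu(e^y-1-y)\ge0$. Since $\mathbb E_\mu y=0$, we have $J(sh)=\mathbb E\log(1+T)$, which lies between $\mathbb ET-\mathbb ET^2/2$ and $\mathbb ET$.

For each $f$ and $k=3,4$, we have $\mathbb E|y|^ke^{2|y|}\lesssim s^k\sigma_f^2$. For $\zeta$ this follows from boundedness, and for $\gamma$ from $\sigma_f\le1$. Taylor's theorem and Jensen's inequality then give
$$|\mathbb ET-s^2\bar\sigma^2/2|\lesssim s^3\bar\sigma^2,\qquad\mathbb ET^2\lesssim s^4\bar\sigma^2.$$
Hence there is a universal $\beta_0\in(0,1/2]$ such that $s^2\bar\sigma^2/4\le J(sh)\le s^2\bar\sigma^2$ for $s\le2\beta_0$. For $\beta\le\beta_0$, it follows that
$$J(\beta\gamma/2)\le J(\beta\zeta)\le J(2\beta\gamma).$$

This holds for every $z$. We may therefore replace the summands $\zeta_i$ one at a time by independent Gaussians, conditioning on the others. The result is
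$$\mathbb E\Psi_{\beta,\pi}(\tfrac12\sqrt n\,\gamma)\le\mathbb E\Psi_{\beta,\pi}\Big(\sum_i\zeta_i\Big)\le\mathbb E\Psi_{\beta,\pi}(2\sqrt n\,\gamma).$$
Take suprema over $\pi$, apply (10), and use $V(cZ,B)=cV(Z,B)$ for $c>0$. This proves the lemma with $c_0=1/\beta_0$. ∎

### F.3 Completing the Proof of Theorem 4.10

By Lemma F.1 and $4\sqrt\pi<8$, it suffices to prove
$$\frac{\sqrt{\Lambda_B}}{2\sqrt\pi}\le V(\gamma,B)\le\sqrt{\frac{\Lambda_B}2}.\tag{11}$$
Write $\gamma_\omega=v_\omega^\top\xi$, where $\xi$ is standard Gaussian and the $v_\omega$ are the rows of $\Sigma^{1/2}$. The matrix in the definition of $\Lambda_B$ has the same eigenvalues as $\sum_\omega v_\omega v_\omega^\top/\nu_\omega$.

Let $\mathcal M=\{M:0\preceq M\preceq\mathrm{Id},\ \operatorname{tr}M\le B\}$. Ky Fan's principle and Sion's minimax theorem give
$$\Lambda_B=\inf_\nu\max_{M\in\mathcal M}\sum_\omega\frac{v_\omega^\top Mv_\omega}{\nu_\omega}=\max_{M\in\mathcal M}\Big(\sum_\omega\sqrt{v_\omega^\top Mv_\omega}\Big)^2.\tag{12}$$
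The exchange is valid because $\mathcal M$ is compact and convex, and the objective is continuous, linear in $M$ and convex in $\nu$.

For the upper bound, generate $F$ from $\gamma$ with $I(F;\gamma)\le B$. Put $\hat\xi=\mathbb E[\xi\mid F]$ and $M=\frac12\mathbb E\hat\xi\hat\xi^\top\preceq\mathrm{Id}$. A law with mean $x$ has relative entropy at least $\|x\|^2/2$ from the standard Gaussian. Hence $\operatorname{tr}M\le I(F;\xi)\le B$, so $M\in\mathcal M$. Since $\hat\xi$ is centered,
$$\mathbb E\langle F,\gamma\rangle\le\sum_\omega\mathbb E(v_\omega^\top\hat\xi)_+\le\frac12\sum_\omega\sqrt{2v_\omega^\top Mv_\omega}\le\sqrt{\Lambda_B/2}.$$

For the lower bound, take a maximizer $M$ in (12). Observe $O=M^{1/2}\xi+\xi'$, where $\xi'$ is an independent standard Gaussian. Then $I(O;\xi)=\frac12\log\det(\mathrm{Id}+M)\le B/2$. The vector $\hat\xi=\mathbb E[\xi\mid O]$ is centered Gaussian with covariance $M(\mathrm{Id}+M)^{-1}\succeq M/2$. Set $F_\omega=\mathbf 1\{v_\omega^\top\hat\xi>0\}$. Then $I(F;\gamma)\le B$ and
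$$\mathbb E\langle F,\gamma\rangle=\sum_\omega\mathbb E(v_\omega^\top\hat\xi)_+\ge\frac1{\sqrt{2\pi}}\sum_\omega\sqrt{v_\omega^\top Mv_\omega/2}=\frac{\sqrt{\Lambda_B}}{2\sqrt\pi}.$$
This proves (11). ∎

## Appendix G. Proof of Theorem 4.13

Put $\widetilde L(f)=\widehat P\big(\frac1m\sum_j\kappa_jf_j\big)$. We compare $\widetilde L$ first with $\widehat L$ and then with $L$.

By convexity and $1-e^{-2\varepsilon}\ge2\varepsilon(1-\varepsilon)$,
$$\mathbb E\big[e^{-2\varepsilon f_j(X^{(j)})}\mid X^{(<j)}\big]\le e^{-2\varepsilon(1-\varepsilon)\kappa_jf_j}.$$
Iterating over all $nm$ views gives $\mathbb E\exp\big(2\varepsilon nm[(1-\varepsilon)\widetilde L(f)-\widehat L(f)]\big)\le1$. By Markov's inequality and Lemma B.1, with probability at least $1-2\delta/5$,
$$(1-\varepsilon)\widetilde L(f_W)\le\widehat L(f_W)+\frac{K_W}{2\varepsilon nm}.\tag{13}$$

Now use (3) with $a=n$, so that $L-\widetilde L=\mathrm{II}+\mathrm{III}$. Put
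$$\theta=\frac{\mathrm{TC}_n}{nm},\qquad s=\theta+\frac un,\qquad r=\frac{25s}{\varepsilon^2}.$$
Rescale each loss to $f'_w=rf_w/\max\{r,L(f_w)\}$, which has $L(f'_w)\le r$. Let $Z=\max_w(L-\widetilde L)(f'_w)$.

Since $\frac1m\sum_j\int(f'_{w,j})^2\,dP_j\le r$, Cauchy–Schwarz, (5) and (8) give $\mathbb EZ\le2\sqrt{r\theta}+\theta$. Each function $\frac1m\sum_j\kappa_jf'_{w,j}$ takes values in $[0,1]$ and has mean at most $r$, so its variance is at most $r$. By Lemma B.3, with probability at least $1-\delta/5$,
$$Z\le4\sqrt{r\theta}+2\theta+\sqrt{\frac{2ru}n}+\frac{4u}{3n}\le\sqrt{18rs}+2s\le\varepsilon r.$$
Undoing the scaling shows that, for every $w$,
$$L(f_w)-\widetilde L(f_w)\le\varepsilon\max\{r,L(f_w)\}\le\varepsilon L(f_w)+\frac{25s}\varepsilon.$$
Thus $(1-\varepsilon)L(f_W)\le\widetilde L(f_W)+25s/\varepsilon$. Multiplying by $1-\varepsilon$ and applying (13) completes the proof. ∎
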